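# Learning the Link Function in Tournaments and Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Bradley–Terry model, team $i$ beats team $j$ with probability $F(w_i-w_j)$. In the generalized $\beta$ model, two vertices are joined with probability $F(w_i+w_j)$. We determine how well the link $F$ can be estimated from one tournament or graph when the $n$ scores $w_i$ are also unknown. For links of Hölder smoothness $\alpha\ge1$ and complete data, the minimax mean squared error is of exact order $n^{-4\alpha/(2\alpha+1)}$ if $\alpha\ge 3/2$, and $(n\log n)^{-\alpha}$ if $\alpha<3/2$. Above the transition, the rate is the same as with known scores. We also find the rates with missing data and attain them in polynomial time. The lower bound holds even if the scores are drawn from a known Gaussian distribution.

## 1 Introduction

We study two models in which an unknown increasing function turns unobserved scores into probabilities.

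- In a tournament, $n$ teams have abilities $w_1,\dots,w_n$. Independently for $i<j$, the indicator $y_{ij}$ that $i$ beats $j$ has mean $F(w_i-w_j)$, and $y_{ji}=1-y_{ij}$. Here $F(t)+F(-t)=1$. The logistic link gives the model of Bradley and Terry (1952), and the normal link gives that of Thurstone (1927).

- In a graph, the $w_i$ measure popularity. Independently for $i<j$, the edge indicator $y_{ij}=y_{ji}$ has mean $F(w_i+w_j)$. The logistic link gives the $\beta$ model.

In both models each pair is observed independently with probability $p$.

The classical theory treats $F$ as known (Simons and Yao, 1999; Chatterjee, Diaconis and Sly, 2011). Chatterjee and Mukherjee (2016, Corollary 2.3) showed that the matrix of probabilities can be estimated without knowing $F$, with mean squared error $O((\log n)^2/(np))$. This leaves open how well the data reveal $F$ itself. The link is what distinguishes the competing parametric models, and it is what gives the scores a numerical meaning beyond their order.

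There are about $n^2p$ observations on this function of one variable. However, each score enters only about $np$ of them, so the points at which $F$ is evaluated are uncertain by about $(np)^{-1/2}$. We show that, apart from a narrow crossover window, the resulting minimax risk is
$$(n^2p)^{-2\alpha/(2\alpha+1)}+(np\log n)^{-\alpha}.$$

### 1.1 Formal setup of the problem

Put $\varepsilon=-1$ for tournaments and $\varepsilon=1$ for graphs, and let $\theta_{ij}=F(w_i+\varepsilon w_j)$. We assume throughout that $p\ge(\log n)/n$ is known, and write
$$d=np,\qquad N=n^2p .$$
Let $Z_{ij}=y_{ij}/p$ if the pair $\{i,j\}$ is observed and $Z_{ij}=0$ otherwise, with $Z_{ii}=0$. For $i\ne j$ we have $\mathbb EZ_{ij}=\theta_{ij}$ and $\operatorname{Var}Z_{ij}\le1/p$.

An affine change of the scores can be absorbed into $F$. We therefore fix any $q\in(0,1/2)$ and choose units in which the $q$ and $1-q$ quantiles of the scores are near $-1$ and $1$.

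**Definition 1.1.** Let $\alpha\ge1$, $\ell=\lceil\alpha\rceil-1$, $L\ge2$ and $\Omega=[-1-1/L,1+1/L]$. The class $\mathcal P_\alpha$ consists of the pairs $(F,w)$ satisfying the following conditions.

**(F)** The function $F:\mathbb R\to[0,1]$ is nondecreasing, with slope at least $1/L$ on $[-3,3]$. Its derivatives up to order $\ell$ are bounded by $L$, and $|F^{(\ell)}(s)-F^{(\ell)}(t)|\le L|s-t|^{\alpha-\ell}$. For tournaments, $F(t)+F(-t)=1$.

**(W)** The empirical $q$ and $1-q$ quantiles of $w$ are within $n^{-1/4}$ of $-1$ and $1$. Every interval $I\subset\Omega$ with $|I|\ge n^{-2/3}$ contains between $n|I|/L$ and $Ln|I|$ scores.

The scores outside $\Omega$ may be arbitrarily large. Some spread is necessary, since scores taking only two values reveal $F$ at only three points. For large $L$, suitably scaled uniform, Gaussian or Cauchy samples satisfy (W) with probability tending to one.

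The loss compares links up to the unidentified change of units:
$$\mathcal L(\hat F,F)^2=\min_{|\kappa-1|+|\gamma|\le1/4}\int_{-2}^2\big(\hat F(t)-F(\kappa t+\gamma)\big)^2(2-|t|)\,dt .$$
The weight is proportional to the density of a sum or difference of two uniform points of $[-1,1]$. The minimax risk is
$$\mathfrak R_n=\inf_{\hat F}\sup_{(F,w)\in\mathcal P_\alpha}\mathbb E\,\mathcal L(\hat F,F)^2.$$

### 1.2 The estimator

The estimator uses large constants $A,\Lambda,M$ and small constants $r_0,\nu$, all depending only on $(\alpha,L,q)$. Set
$$X=nd^{1/2-\alpha},\qquad h=\max\Big\{N^{-1/(2\alpha+1)},\ \frac{A}{\sqrt{d\log(e+X)}}\Big\},\qquad K=\lceil1/h\rceil .$$
Fix a Schwartz function $k\ge0$ that is positive on $[-1,1]$ and whose Fourier transform is supported in $(-1,1)$. Then
$$k_r(t):=t^rk(t)=\int\phi_r(\tau)e^{\mathrm i\tau t}\,d\tau,\qquad \phi_r\in C_c^\infty(-1,1).$$

**(a) Splitting.** Assign the vertices independently and uniformly to four groups $R,S,V_1,V_2$. Put $m=|R|$ and $D_i=m^{-1}\sum_{j\in R}Z_{ij}$. Let $c_1,\dots,c_K$ be equally spaced from the $q$ quantile to the $1-q$ quantile of $(D_i)_{i\in S}$.

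**(b) Pilot.** For $i\in V_1\cup V_2$, find the $\lceil n^{2/3}\rceil$ vertices $i'\in S$ for which $\sum_{j\in S}Z_{i'j}$ is closest to $\sum_{j\in S}Z_{ij}$. For $j\in R$, let $\tilde\theta_{ij}$ be the average of $Z_{i'j}$ over these vertices, clipped to $[0,1]$.

**(c) Deconvolving the degrees.** For $i\in V_1\cup V_2$, $a\le K$ and $0\le r\le2\ell$, define the real numbers
$$\hat k^r_{ia}=\int\phi_r(\tau)\,e^{\mathrm i\tau(D_i-c_a)/h}\prod_{j\in R}(1+z_{ij})e^{-z_{ij}}\,d\tau,\qquad z_{ij}=\frac{\mathrm i\tau(Z_{ij}-\tilde\theta_{ij})}{mh}. \tag{1.1}$$

**(d) Forming a table.** For each $V\in\{V_1,V_2\}$, let $(\mu_{a0},\dots,\mu_{a\ell})$ be the first row of the inverse of
$$\hat G_a=\Big(\frac1{nh}\sum_{i\in V}\hat k_{ia}^{r+s}\Big)_{0\le r,s\le\ell},$$
and put $H_{ia}=(nh)^{-1}\sum_{r\le\ell}\mu_{ar}\hat k^r_{ia}$ for $i\in V$. Define the $K\times K$ table
$$T_{ab}=\sum_{i\in V_1,\,j\in V_2}H_{ia}H_{jb}Z_{ij}.$$

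**(e) Straightening the scale.** With $\nabla$ the difference operator, let
$$\mathcal Z=\{z\in\mathbb R^K: z_1=-1,\ z_K=1,\ h/\Lambda\le z_{a+1}-z_a\le\Lambda h,\ \|\nabla^{\ell+1}z\|_\infty\le\Lambda h^\alpha\}.$$
Let $[z]$ be $z$ rounded coordinatewise to the nearest multiple of $1/\lceil4\Lambda h^{-\alpha}\rceil$. Define
$$(\mathcal Az)_{ab}=z_a+\varepsilon z_b,\qquad(\mathcal A^*U)_a=K^{-1}\sum_b(U_{ab}+\varepsilon U_{ba}).$$
Divide $[-2,2]$ into $\lfloor K/M\rfloor$ equal bins, and let $\mathcal Q_r$ be the space of functions that are polynomials of degree at most $r$ on each bin. Functions act on matrices entrywise. Let $\Pi_z^r$ be the orthogonal projection onto $\{Q(\mathcal A[z]):Q\in\mathcal Q_r\}$, and put
$$v_r(z)=\mathcal A^*(T-\Pi^r_zT).$$

A *run of degree $r$* on a convex set repeats $n^2$ times the following update: replace $z$ by the Euclidean projection of $z+\nu v_r(z)$ onto the set. It returns the iterate at which $v_r$ has the smallest Euclidean norm.

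Make a run of degree $0$ on $\mathcal Z$, from any starting point, and call the result $z^0$. If $\ell\ge1$, follow it by a run of degree $\ell$ on $\{z\in\mathcal Z:\|z-z^0\|_\infty\le r_0\}$. Let $\hat z$ be the rounding of the last result.

**(f) Fitting the link.** Fit $Q(\mathcal A\hat z)$ to $T$ by least squares over $Q\in\mathcal Q_\ell$. The estimator $\hat F$ is the fitted function, clipped to $[0,1]$. If any step is undefined, take $\hat F=1/2$.

**Remark 1.1.** Steps (a)–(d) build $K$ weighted combinations of vertices. Each behaves like a single vertex with expected degree $c_a$. Step (e) recovers the scores of these artificial vertices. The procedure needs only polynomially many one-dimensional integrals, linear systems and convex quadratic programs.

## 2 Main result

All statements hold for both tournaments and graphs. Constants $c,C>0$ depend only on $(\alpha,L,q)$.

**Theorem 2.1.** For every $\alpha\ge1$ and $p\ge(\log n)/n$, the estimator of Section 1.2 satisfies
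$$\sup_{(F,w)\in\mathcal P_\alpha}\mathbb E\,\mathcal L(\hat F,F)^2\le C\Big[N^{-2\alpha/(2\alpha+1)}+\big(d\log(e+nd^{1/2-\alpha})\big)^{-\alpha}\Big].$$

**Remark 2.1.** The first term is the regression rate with known scores, and the second is the cost of not knowing them. The bound is $o(1/d)$ for every $\alpha\geq1$. Thus the link can be learned more accurately than the probability matrix, whose minimax risk is of order $1/d$ even for the logistic link (Shah et al., 2017).

The next theorem shows that fine oscillations of the link are invisible.

**Theorem 2.2.** Let $F_0(t)=1/(1+e^{-t})$ and $p\ge(\log n)/n$.

(i) There is an absolute constant $A_0$ with the following property. If $\omega\ge A_0\sqrt{d\log n}$ and $0<\delta\le1/(4\omega)$, then
$$F_1(t)=F_0(t)+\delta F_0'(t)\sin(\omega t)$$
is a symmetric distribution function. If the scores are independent $N(0,\sigma^2)$ variables with $\sigma$ fixed, the total variation distance between the laws of the data under $F_0$ and $F_1$ tends to zero.

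(ii) If $L\ge L_0(\alpha,q)$ and $n$ is large, then
$$\mathfrak R_n\ge c\big[N^{-2\alpha/(2\alpha+1)}+(d\log n)^{-\alpha}\big].$$

### 2.1 Exact rates

**Corollary 2.1.** Let $L\ge L_0(\alpha,q)$ and $p=n^{-s}$ with $0\le s<1$ fixed. Put $\alpha_*=\frac12+\frac1{1-s}$. Then
$$\mathfrak R_n\asymp\begin{cases}(n^2p)^{-2\alpha/(2\alpha+1)},&\alpha\ge\alpha_*,\\(np\log n)^{-\alpha},&1\le\alpha<\alpha_*,\end{cases}$$
with constants that may also depend on $s$. For complete data, $\alpha_*=3/2$. If instead $\log n\le np=n^{o(1)}$, then $\mathfrak R_n\asymp(np\log n)^{-\alpha}$ for every $\alpha\ge1$.

### 2.2 Numerical scores

Run the estimator with $\alpha=1$. Put $\hat w_i=\hat z_a$, where $c_a$ is the grid point nearest to $D_i$, and put $\hat w_i=0$ if this is undefined.

**Corollary 2.2.** Uniformly over $\mathcal P_1$,
$$\mathbb E\min_{\kappa,\gamma}\frac1n\sum_{i:|w_i|\le1-1/L}(\kappa\hat w_i+\gamma-w_i)^2\le\frac C{np}.$$

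This is the order obtained with a known link (Shah et al., 2016). Here the link is unknown and only Lipschitz.

### 2.3 Main contribution

Several methods fit the link from comparisons. Winsberg and Ramsay (1981) use splines, and Yamasaki (2026) alternates isotonic regression with gradient steps. Sánchez Catalina and Cantwell (2025) fit a general kernel by Bayesian methods. The closest theoretical work for tournaments is Oliveira, Ailon and Davidov (2018). They fit scores and link to a preliminary matrix estimate by convex programming, and prove consistency and error bounds.

For graphs, Gao (2020) proves that scores and link are identified up to normalization, and Stephan (2024) studies kernel-based estimation of the scores. Song et al. (2026) treat comparisons with covariates and an unspecified error law. With *observed* regressors, Horowitz and Mammen (2007) obtain the univariate rate in additive models with an unknown link.

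To our knowledge, none of these works gives a minimax rate for the link with latent scores. That rate, its phase transition and Theorem 2.2(i) are the contributions of this paper.

The construction borrows several ideas.

- Using degrees as a proxy for the latent order follows Chatterjee and Mukherjee (2016) and Chan and Airoldi (2014).
- Step (d) adapts the local polynomial deconvolution of Delaigle, Fan and Carroll (2009). Here the error law of a degree is unknown and varies with the vertex, which is why (1.1) is needed.
- The resolution $(d\log n)^{-1/2}$ also arises in estimating a population of binomial parameters (Vinayak et al., 2019).
- Step (e) is modelled on the Isotron of Kalai and Sastry (2009). Lemma 4.2 below turns its potential argument into an optimal rate.

### 2.4 Scope of future work

When $nd^{1/2-\alpha}$ tends to infinity but is $n^{o(1)}$, our two bounds can differ by a factor of at most $C(\log n)^\alpha$. We have not closed this gap. Adaptation to unknown $\alpha$, and the rates for $np\ll\log n$, are also left open.

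## 3 Proof of corollaries

*Proof of Corollary 2.1.* Note that $X=Nd^{-\alpha-1/2}$. If $\alpha\ge\alpha_*$, then $X\le1$, so $d^{-\alpha}\le N^{-2\alpha/(2\alpha+1)}$ and the first term dominates in both theorems. In the remaining cases $X$ is at least a fixed positive power of $n$. Then $\log(e+X)\asymp\log n$ and the second term dominates. ∎

*Proof of Corollary 2.2.* We use the notation of Section 4. By (4.10), outside an event of probability $O(h^2)$, the vector $(g^{-1}(c_a))_a$ is within $C\zeta$, in root mean square, of an affine image of $\hat z$ with bounded coefficients.

For $|w_i|\le1-1/L$, let $c_{a(i)}$ be the grid point nearest to $u_i$. Then
$$|w_i-g^{-1}(c_{a(i)})|\le Ch,\qquad|\hat w_i-\hat z_{a(i)}|\le C(|D_i-u_i|+h).$$
Each index equals $a(i)$ for at most $Cnh$ of these vertices. Hence the loss is at most $C(\zeta^2+h^2+n^{-1}\sum_i(D_i-u_i)^2)$. The loss never exceeds $1$, so by (4.7) its expectation is at most $C(h^2+1/d)\le C/d$. ∎

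## 4 Proof of Theorem 2.1

We must bound the risk by $Ch^{2\alpha}$. Since the loss is bounded, we may take $n$ large and discard events of probability $O(h^{2\alpha})$. "With high probability" means with probability $1-O(n^{-2})$, which suffices because $h^\alpha\ge1/n$.

Write $\langle t\rangle=1+|t|$ and $\lambda=1/(dh^2)$. For $A\ge1$ we have $\lambda\le2\log n\le2d$, and
$$h\to0,\qquad dh\ge\tfrac12,\qquad nh\ge n^{0.49},\qquad Nh^3\ge n^{0.49}. \tag{4.1}$$

The letter $\Gamma$ denotes any of finitely many quantities of the form $Ce^{C\lambda}$, with constants independent of $A$. We have
$$\lambda\le A^{-2}\log(e+X),\qquad Nh^{2\alpha+1}\ge\max\{1,\,X/\log^{\alpha+1/2}(e+X)\}.$$
We can therefore fix $A$ so large that every such $\Gamma$ satisfies
$$\Gamma\le n^{0.01},\qquad\Gamma/\sqrt{Nh}\le Ch^\alpha. \tag{4.2}$$

### 4.1 Step 1: the grid and the pilot

By Chernoff's and Hoeffding's inequalities, with high probability each of the four groups has the following properties.

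- It has at least $n/5$ vertices.
- It has between $cn|I|$ and $Cn|I|$ scores in every interval $I\subset\Omega$ with $|I|\ge4n^{-2/3}$.
- Its empirical distribution function of scores is uniformly within $n^{-1/3}$ of that of $w$.

Condition on such a split, and define
$$g(x)=\frac1m\sum_{j\in R}F(x+\varepsilon w_j),\qquad u_i=g(w_i).$$
The function $g$ is nondecreasing and $\alpha$-Hölder. Its slope on $\Omega$ is at least $c$, because a fixed fraction of the scores in $R$ lie in $[-1,1]$. Hence $g^{-1}$ has bounded $\alpha$-Hölder norm on $g(\Omega)$. Call $i$ *central* if $|w_i|\le1+1/(2L)$.

**Lemma 4.1.** With high probability, $c_1=g(-1)+o(1)$ and $c_K=g(1)+o(1)$. Moreover, for all central $i\in V_1\cup V_2$ and all $j\in R$,
$$(\tilde\theta_{ij}-\theta_{ij})^2\le C\epsilon_n,\qquad\epsilon_n:=\min\Big\{1,\frac{\log n}{n^{2/3}p}\Big\}.$$

*Proof.* The variables $D_i$, $i\in S$, are independent, with means $u_i$ and variances at most $C/d$. By Chebyshev's and Hoeffding's inequalities, with high probability all but an $o(1)$ fraction satisfy $|D_i-u_i|\le d^{-1/4}$. The first claim follows from (W).

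The second claim is trivial if $\epsilon_n=1$. Otherwise $\rho:=\sqrt{\log n/d}\le n^{-1/6}$. Define $g_S$ like $g$, with $S$ in place of $R$. Bernstein's inequality gives, with high probability,
$$|S|^{-1}\sum_{j\in S}Z_{ij}=g_S(w_i)+O(\rho)\quad\text{for all }i.$$
A central score has $\lceil n^{2/3}\rceil$ scores of $S$ within distance $Cn^{-1/3}$. So every neighbour $i'$ selected in (b) has $|g_S(w_{i'})-g_S(w_i)|\le C(\rho+n^{-1/3})$, and hence $|w_{i'}-w_i|\le C(\rho+n^{-1/3})\le C\sqrt{\epsilon_n}$.

The selection is independent of the data on $S\times R$. A second application of Bernstein's inequality bounds the fluctuation of all the averages in (b) by $C\sqrt{\epsilon_n}$. ∎

From now on, condition also on all pairs with an endpoint in $S$, and assume the conclusions of Lemma 4.1. Put
$$x_a=g^{-1}(c_a),\qquad t_{ia}=(u_i-c_a)/h.$$
Noncentral vertices have $|t_{ia}|\ge c/h$. Together with (W) and the spacing of the grid, this gives
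$$\sum_i\langle t_{ia}\rangle^{-2}\le Cnh,\qquad\sum_a\langle t_{ia}\rangle^{-2}\le C. \tag{4.3}$$

### 4.2 Step 2: the deconvolved kernels

We show that there are independent variables $B_i$, and a number $\eta=o(1)$ with $h\eta\le Ch^\alpha$, such that
$$|\hat k^r_{ia}-k_r(t_{ia})|\le CB_i\langle t_{ia}\rangle^{-\alpha-2},\qquad\|B_i\|_{L^{60}}\le\sqrt\lambda\,\Gamma, \tag{4.4}$$
$$|\mathbb E\hat k^r_{ia}-k_r(t_{ia})|\le C\eta\langle t_{ia}\rangle^{-\alpha-2}. \tag{4.5}$$
Both rest on one estimate. For entire $\Psi$ and any fixed $s>0$, integration by parts and Cauchy's inequalities give
$$\Big|\int\phi_r(\tau)e^{\mathrm i\tau t}\Psi(\tau)\,d\tau\Big|\le C_s\langle t\rangle^{-s}\sup_{\tau\in\mathbb C,\,|\tau|\le2}|\Psi(\tau)|. \tag{4.6}$$

*Proof of (4.4).* Take
$$B_i=\sup_{|\tau|\le2}\Big|e^{\mathrm i\tau(D_i-u_i)/h}\prod_{j\in R}(1+z_{ij})e^{-z_{ij}}-1\Big|.$$
The first inequality is then (4.6). By (4.1), $|z_{ij}|\le20$ on this disc, so $|(1+z_{ij})e^{-z_{ij}}-1|\le C|z_{ij}|^2$.

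Let $n_i$ be the number of observed pairs between $i$ and $R$. Then $\sum_j|z_{ij}|^2\le C\lambda(1+n_i/d)$. Hence
$$B_i\le e^{Y_i}-1\le Y_ie^{Y_i},\qquad Y_i=2|D_i-u_i|/h+C\lambda(1+n_i/d).$$
The variable $(D_i-u_i)/h$ is a sum of independent centered terms, each bounded by a constant, with total variance at most $C\lambda$. Also, $n_i$ is binomial with mean at most $d$, and $\lambda/d\le2$. Thus $\mathbb Ee^{120Y_i}\le Ce^{C\lambda}$. Rosenthal's inequality gives $\|Y_i\|_{L^{120}}\le C(\sqrt\lambda+\lambda)$. Cauchy–Schwarz completes the proof.

*Proof of (4.5).* In (1.1) the exponentials involving $Z_{ij}$ cancel, so the integrand is affine in each $Z_{ij}$. Its expectation is therefore obtained by substituting $\theta_{ij}$ for $Z_{ij}$. This turns $D_i$ into $u_i$, and turns the product into a deterministic entire function $\bar\Psi_i(\tau)$.

For central $i$, Lemma 4.1 gives $|\bar\Psi_i-1|\le e^{C\eta_0}-1$ on the disc, where
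$$\eta_0=\frac{\epsilon_n}{nh^2}\le\frac{\lambda\log n}{n^{2/3}}=o(1).$$
Using $\epsilon_n\le(\log n/(n^{2/3}p))^{3/4}$ and $h^{-2}\le2d\log n$, we also get
$$h\eta_0\sqrt{Nh}=\epsilon_n\sqrt{p/h}\le Cn^{-1/4}\log n .$$
Hence $h\eta_0\le Ch^\alpha$.

For noncentral $i$, we have $|\bar\Psi_i-1|\le e^{Cp\lambda}\le Ch^{-C}$. Indeed, $p\lambda\le2$ when $p\le1/\log n$. Otherwise $h\le n^{-1/(2\alpha+1)}$, while $e^{Cp\lambda}\le n^{C}$. Since $|t_{ia}|\ge c/h$, a large $s$ in (4.6) absorbs any fixed power of $h$. Thus (4.5) holds with $\eta=\eta_0+h^\alpha$.

### 4.3 Step 3: the table

Let $W_{ab}=F(x_a+\varepsilon x_b)$. Write
$$T=W+\mathcal B+\xi,\qquad\xi_{ab}=\sum_{i\in V_1,\,j\in V_2}H_{ia}H_{jb}(Z_{ij}-\theta_{ij}).$$
Norms and inner products of vectors and tables are normalized: $\|z\|^2=K^{-1}\sum z_a^2$ and $\|U\|^2=K^{-2}\sum U_{ab}^2$. Then $\mathcal A^*$ is the adjoint of $\mathcal A$, and $\|\mathcal A\|\le2$.

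Let $P_z$ be the projection onto the sum of the ranges of $\mathcal A$ and $\Pi_z^\ell$, and put
$$\zeta=h^\alpha+\|\mathcal B\|+\sup_{z\in\mathcal Z}\|P_z\xi\|.$$
We show that, for an event $\mathcal E$ of probability $1-O(h^{2\alpha})$,
$$\mathbb E[\zeta^21_{\mathcal E}]\le Ch^{2\alpha}. \tag{4.7}$$

*The weights.* For $V\in\{V_1,V_2\}$, $r\le2\ell$ and $s\le\ell$, put
$$\Delta_a^{r,s}=\frac1{nh}\sum_{i\in V}\big(\hat k^r_{ia}-k_r(t_{ia})\big)t_{ia}^s .$$
By (4.3)–(4.5) and the Marcinkiewicz–Zygmund inequality,
$$|\mathbb E\Delta_a^{r,s}|\le C\eta,\qquad\|\Delta_a^{r,s}-\mathbb E\Delta_a^{r,s}\|_{L^{60}}\le\Gamma\sqrt{\frac\lambda{nh}}=\frac\Gamma{\sqrt{Nh^3}}\le n^{-0.2}.$$
Let $\Delta_a$ be the maximum of $|\Delta_a^{r,s}|$ over $r,s$ and $V$. By (4.2), $h^2\,\mathbb E\Delta_a^2\le Ch^{2\alpha}$.

Markov's inequality shows that with high probability
$$\max_a\Delta_a=o(1),\qquad\max_iB_i\le n^{0.1},\qquad\max_a\frac1{nh}\sum_{i\in V_1\cup V_2}(1+B_i)^2\langle t_{ia}\rangle^{-2}\le\Gamma. \tag{4.8}$$
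For the last bound, each normalized sum has mean at most $\Gamma$ and centered $L^{30}$ norm at most $\Gamma/\sqrt{nh}$. We work on the event (4.8).

The matrix $G_a=((nh)^{-1}\sum_{i\in V}k_{r+s}(t_{ia}))_{r,s}$ has smallest eigenvalue at least $c$. Indeed, a polynomial of degree at most $\ell$ with unit coefficient vector has square at least $c$ on some subinterval of $[-1,1]$ of length $c$, and that subinterval contains at least $cnh$ of the $t_{ia}$. Since $\hat G_a-G_a=o(1)$, we get $|\mu_{ar}|\le C$. Moreover,
$$\sum_{i\in V}H_{ia}t_{ia}^s=1_{\{s=0\}}+\sum_r\mu_{ar}\big(\Delta_a^{r,s}-\Delta_a^{r+s,0}\big).$$
The last sum is zero for $s=0$, and is $O(\Delta_a)$ for $1\le s\le\ell$.

*The bias.* Fix $a,b$. Taylor expansion of $F(g^{-1}(u)+\varepsilon g^{-1}(u'))$ at $(c_a,c_b)$ gives
$$\theta_{ij}=W_{ab}+\sum_{1\le s+s'\le\ell}C_{ss'}h^{s+s'}t_{ia}^st_{jb}^{s'}+\varrho_{ij},\qquad|\varrho_{ij}|\le Ch^\alpha\langle t_{ia}\rangle^\alpha\langle t_{jb}\rangle^\alpha,$$
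with bounded coefficients $C_{ss'}$. The remainder bound also holds if a score lies outside $\Omega$, since all terms are bounded and the bound is then at least a constant. After weighting, the polynomial terms contribute $O(h\Delta_a+h\Delta_b)$ to $\mathcal B_{ab}$.

The weights can be large, so for the remainder we use cancellation. Suppose variables $\varrho_i$ are independent of $(\hat k^r_{ia})_{i\in V}$ and satisfy $\|\varrho_i\|_{L^2}\le\langle t_{ia}\rangle^\alpha$. Splitting each $\hat k^r_{ia}$ into its mean and its centered part gives
$$\Big\|\frac1{nh}\sum_{i\in V}\hat k_{ia}^r\varrho_i\Big\|_{L^2}\le C+\Gamma\sqrt{\frac\lambda{nh}}\le C .$$
Apply this first over $V_2$ and then over $V_1$. It shows that $(nh)^{-2}\sum_{i,j}\hat k^r_{ia}\hat k^{r'}_{jb}\varrho_{ij}$ has $L^2$ norm at most $Ch^\alpha$. As the $\mu_{ar}$ are bounded, the expectation of $\|\mathcal B\|^2$ on the event (4.8) is at most $Ch^{2\alpha}$.

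*The noise.* Condition on the weights, which are independent of the data on $V_1\times V_2$. We have $|H_{ia}|\le C(nh)^{-1}(1+B_i)\langle t_{ia}\rangle^{-2}$. By (4.3) and (4.8), each of the two weight matrices satisfies
$$\|H\|_{\rm op}^2\le\max_a\sum_{i,a'}|H_{ia}H_{ia'}|\le\frac\Gamma{nh},\qquad\max_i\sum_a|H_{ia}|\le\frac{Cn^{0.1}}{nh}.$$
Fix $U$ with $\sum U_{ab}^2=1$. Then $\sum U_{ab}\xi_{ab}$ is a sum of independent centered terms, each bounded by $Cn^{0.2}/(Nh^2)$, with total variance at most $\Gamma/(Nh^2)$. For any fixed $C_1$, Bernstein's inequality and (4.1) bound its absolute value by $\Gamma\sqrt{K/(Nh^2)}$, except with probability $2e^{-C_1K}$.

The set $\{[z]:z\in\mathcal Z\}$ has at most $e^{CK}$ elements. Indeed, the first $\ell+1$ coordinates have $O(h^{-\alpha})$ possible values each, and each difference of order $\ell+1$ has $O(1)$ possible values. Each $P_z$ has rank at most $CK$.

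Take a union bound over $\frac12$-nets of the unit spheres of all these ranges. With probability at least $1-e^{-K}$,
$$\sup_z\|P_z\xi\|\le\Gamma/\sqrt{Nh}\le Ch^\alpha.$$
Since $e^{-K}\le Ch^{2\alpha}$, this proves (4.7).

### 4.4 Step 4: recovering the scale and the link

This step is deterministic. We show that $\mathcal L(\hat F,F)\le C\zeta$, which together with (4.7) proves the theorem.

Apply to $x$ the affine map sending $x_1,x_K$ to $-1,1$, and reparametrize $F$ so that $W=F(\mathcal Ax)$ still holds. By Lemma 4.1, this map differs from the identity by $o(1)$. The new $F$ has slope at least $1/(2L)$ on $[-2,2]$. Since $x$ samples a bi-Lipschitz $\alpha$-Hölder function on an equally spaced grid, $x\in\mathcal Z$ for large $\Lambda$.

The next lemma, proved in the Appendix, says that an additive table can be close to a function of $z_a+\varepsilon z_b$ only if it is close to an affine one.

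**Lemma 4.2.** For a sufficiently large constant $M$ and all small $h$, the following holds. Let $-1=z_1<\dots<z_K=1$ have gaps in $[h/(2\Lambda),2\Lambda h]$, and let $Q\in\mathcal Q_\ell$. Then:

(i) $\int_{-2}^2Q(t)^2(2-|t|)\,dt\le C\|Q(\mathcal Az)\|^2$.

(ii) $\|\mathcal AE-Q(\mathcal Az)\|\ge c\|E\|$ for every $E\in\mathbb R^K$ orthogonal to $\mathbf 1$ and $z$.

For $z\in\mathcal Z$, decompose
$$x=\kappa[z]+\gamma\mathbf 1+E,\qquad E\perp\mathbf 1,[z].$$
Here $|\kappa|+|\gamma|\le C$. Put $\zeta_0=\zeta+h$, and put $\zeta_\ell=\zeta$ if $\ell\ge1$. When $\ell=0$ we have $\zeta_0\le2\zeta$.

**Lemma 4.3.** Let $z\in\mathcal Z$. Suppose that $r=0$, or that $r=\ell\ge1$ and $\|z-x\|_\infty\le2r_0$. If $r_0$ is small enough, then $v=v_r(z)$ satisfies
$$\langle v,x-z\rangle\ge c\|v\|^2-C\zeta_r^2,\qquad\|E\|\le C(\|v\|+\zeta_r).$$

*Proof.* Write $\Pi=\Pi^r_z$, $\Pi^\perp=I-\Pi$ and $U=\mathcal A(\kappa[z]+\gamma\mathbf 1)$, so that $\mathcal Ax=U+\mathcal AE$. By the definition of $\zeta$,
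$$\|v-\mathcal A^*\Pi^\perp W\|\le C\zeta.$$
Taylor expansion on each bin gives $\|\Pi^\perp F(U)\|\le C\zeta_r$. Also $\|W-F(U)\|\le C\|E\|$. Hence
$$\|\Pi^\perp W\|+\|v\|\le C(\|E\|+\zeta_r).$$
It therefore suffices to prove
$$\langle v,E\rangle\ge c\|E\|^2-C\zeta_r^2,\qquad|\langle v,x-z-E\rangle|\le C\zeta_r(\|E\|+\zeta_r). \tag{4.9}$$
For the first inequality we may replace $\langle v,E\rangle$ by $\langle\Pi^\perp W,\Pi^\perp\mathcal AE\rangle$, at a cost of $C\zeta\|E\|$. By Lemma 4.2(ii), $\|\Pi^\perp\mathcal AE\|\ge c\|E\|$.

Suppose $r=0$. Then $\Pi$ averages over the cells in each bin. Summing the inequality $(F(s)-F(s'))(s-s')\ge(s-s')^2/(2L)$ over pairs of cells in the same bin yields
$$\langle\Pi^\perp W,\Pi^\perp\mathcal Ax\rangle\ge\|\Pi^\perp\mathcal Ax\|^2/(2L).$$
Since $\Pi^\perp\mathcal Ax-\Pi^\perp\mathcal AE=\Pi^\perp U$ has norm $O(h)$, the first inequality of (4.9) follows.

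Suppose $r=\ell\ge1$. Then $|\kappa-1|+|\gamma|+\|E\|_\infty\le C(r_0+h)$. Let $f_{ab}\ge1/(2L)$ be the value of $F'$ at the midpoint of the bin containing $(\mathcal A[z])_{ab}$. By the mean value theorem,
$$W_{ab}=F(U_{ab})+\big(f_{ab}+O((r_0+h)^{\min(\alpha-1,1)})\big)(\mathcal AE)_{ab}.$$
Entrywise multiplication by $f$ commutes with $\Pi$. Hence
$$\langle\Pi^\perp W,\Pi^\perp\mathcal AE\rangle\ge\frac{\|\Pi^\perp\mathcal AE\|^2}{2L}-C(r_0+h)^{\min(\alpha-1,1)}\|E\|^2-C\zeta\|E\|.$$
For small $r_0$ this again gives the first inequality.

For the second inequality, write
$$x-z-E=(\kappa-1)[z]+\gamma\mathbf 1+([z]-z).$$
The last term contributes at most $h^\alpha\|v\|$. Next, $\langle v,\mathbf 1\rangle=0$. Finally, $\langle v,[z]\rangle=\langle T,\Pi^\perp\mathcal A[z]\rangle$, which vanishes if $r\ge1$. If $r=0$, the table $\Pi^\perp\mathcal A[z]$ has norm $O(h)$ and lies in the range of $P_z$. The inner product is then $O(h(\|\Pi^\perp W\|+\zeta))$, as required. ∎

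Consider a run on a convex set that contains $x$ and on which Lemma 4.3 applies. Projection onto the set does not increase the distance to $x$. For small $\nu$, consecutive iterates $z,z^+$ therefore satisfy
$$\|z^+-x\|^2\le\|z-x\|^2-c\nu\|v_r(z)\|^2+C\nu\zeta_r^2.$$
Summing over the $n^2$ steps shows that the returned iterate has $\|v_r\|^2\le C(n^{-2}+\zeta_r^2)\le C\zeta_r^2$. By Lemma 4.3, it satisfies
$$\|E\|\le C\zeta_r. \tag{4.10}$$

The increments of $E$ are $O(h)$, so $\|E\|_\infty\le C(\|E\|^{2/3}+h)$. Both $x$ and $[z]$ have endpoints $\pm1$. Hence the returned iterate also satisfies
$$|\kappa-1|+|\gamma|+\|z-x\|_\infty\le C(\zeta+h)^{2/3}. \tag{4.11}$$

We may assume that $\zeta$ is below a small constant, since otherwise $\mathcal L\le C\zeta$ is trivial. Applied to the first run, (4.11) gives $\|z^0-x\|_\infty\le r_0$. Thus the set used in the second run contains $x$ and lies within $2r_0$ of it. So (4.10) and (4.11) hold for the final iterate, with $\|E\|\le C\zeta$.

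Let $\hat Q$ be the least squares fit in (f). Choose $Q_*\in\mathcal Q_\ell$ uniformly within $Ch^\alpha$ of $t\mapsto F(\kappa t+(1+\varepsilon)\gamma)$. With $\Pi$ the degree $\ell$ projection at the final iterate,
$$\|(\hat Q-Q_*)(\mathcal A\hat z)\|=\|\Pi(T-Q_*(\mathcal A\hat z))\|\le C(\|E\|+\zeta)\le C\zeta.$$
Lemma 4.2(i) converts this into a bound on the weighted integral. The total affine reparametrization is admissible in $\mathcal L$ by (4.11), and clipping does not increase the error. Hence $\mathcal L(\hat F,F)\le C\zeta$. ∎

### 4.5 Proof of Theorem 2.2

*Part (i).* Put $f_0=F_0'=F_0(1-F_0)$. Then $F_1'\ge f_0(1-\delta\omega-\delta)\ge f_0/2$. The perturbation is odd and vanishes at infinity, so $F_1$ is a symmetric distribution function.

Give each vertex a phase $\psi_i$, and consider the probabilities
$$\theta_{ij}=F_0(w_i+\varepsilon w_j)+\delta f_0(w_i+\varepsilon w_j)S_{ij},\qquad S_{ij}=\sin(\psi_i+\varepsilon\psi_j).$$
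Let $\mathbb Q_m$ be the law of the data when $\psi_1,\dots,\psi_m$ are uniform on $[0,2\pi)$ and independent of everything else, and $\psi_i=\omega w_i$ for $i>m$. Then $\mathbb Q_0$ is the law under $F_1$. We show that detaching the phases from the scores is undetectable, and then that detached phases are undetectable.

*Detaching one phase.* To compare $\mathbb Q_{m-1}$ with $\mathbb Q_m$, condition on all scores and phases except those of $m$. Only the law of row $m$ differs. Let $P_o(w,\psi)$ be the probability of the row outcome $o\in\{0,1,\text{missing}\}^{n-1}$ when $(w_m,\psi_m)=(w,\psi)$. It is a trigonometric polynomial in $\psi$:
$$P_o(w,\psi)=\sum_{|l|<n}P_{o,l}(w)e^{\mathrm il\psi}.$$
With $\varphi$ the $N(0,\sigma^2)$ density, the two probabilities of $o$ differ by
$$\sum_{l\ne0}\int\varphi(w)P_{o,l}(w)e^{\mathrm il\omega w}\,dw. \tag{4.12}$$

We bound this by moving the contour. On the strip $|\operatorname{Im}t|\le\pi/2$, both $|F_0(t)|$ and $|1-F_0(t)|$ are at most $1$. For $|S|\le1$, the probabilities factor as
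$$\theta=F_0\,(1+\delta S(1-F_0)),\qquad1-\theta=(1-F_0)(1-\delta SF_0).$$
Since $(\log F_0)'=1-F_0$ and $(\log(1-F_0))'=-F_0$, Cauchy's inequalities show that $\log\theta$ and $\log(1-\theta)$ have bounded second derivatives on $|\operatorname{Im}t|\le1$. Both are real on the real axis. Therefore, for real $x$ and $|y|\le1$,
$$|\theta(x+\mathrm iy)|+|1-\theta(x+\mathrm iy)|\le e^{Cy^2}.$$
Summing over row outcomes gives
$$\sum_o|P_o(x+\mathrm iy,\psi)|\le(1-p+pe^{Cy^2})^{n-1}\le e^{C_2dy^2},$$
with $C_2$ absolute. Averaging over $\psi$, the same bound holds for $\sum_o|P_{o,l}(x+\mathrm iy)|$.

Move the $l$th integral in (4.12) to the line $\operatorname{Im}w=\rho\operatorname{sign}(l)$, where $\rho=\sqrt{\log n/d}\le1$. This is allowed because the integrand is analytic in the strip and has Gaussian decay. On the new line,
$$|\varphi(w)|\le e^{1/(2\sigma^2)}\varphi(\operatorname{Re}w),\qquad|e^{\mathrm il\omega w}|\le n^{-A_0|l|}.$$
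With $A_0=C_2+2$ we obtain
$$\mathrm{TV}(\mathbb Q_{m-1},\mathbb Q_m)\le e^{1/(2\sigma^2)}\sum_{l\ne0}n^{C_2-A_0|l|}=O(n^{-2}).$$
Hence $\mathrm{TV}(\mathbb Q_0,\mathbb Q_n)=O(1/n)$.

*Removing the detached phases.* This is the second moment argument familiar from spiked matrix models. Condition on $w$, and let $S'$ be built from an independent copy $\psi'$ of the phases. The $\chi^2$ divergence of $\mathbb Q_n$ from the law under $F_0$ satisfies
$$1+\chi^2=\mathbb E\prod_{i<j}\big(1+p\delta^2f_0(w_i+\varepsilon w_j)S_{ij}S'_{ij}\big).$$
In the expansion of the product, each term has expectation equal to a nonnegative coefficient times a square $(\mathbb E\prod S_{ij})^2$. We may thus replace $f_0$ by $1$, which gives
$$1+\chi^2\le\mathbb E\exp\Big(p\delta^2\sum_{i<j}S_{ij}S'_{ij}\Big).$$
With $\Sigma_\pm=\sum_je^{\mathrm i(\psi_j\pm\psi'_j)}$, the product formula for sines gives
$$\sum_{i<j}S_{ij}S'_{ij}\le\tfrac14\big(|\Sigma_+|^2+|\Sigma_-|^2+2n\big).$$
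By Hoeffding's inequality, $|\Sigma_\pm|^2/n$ have exponential tails, uniformly in $n$. Since $np\delta^2\le1/\log n\to0$, it follows that $\chi^2\to0$ uniformly in $w$. This proves (i).

*Part (ii).* Choose $\sigma$ so that $N(0,\sigma^2)$ has $q$ quantile $-1$. For large $L$, a sample from this law satisfies (W) with probability tending to one. So it suffices to bound error probabilities from below under Gaussian scores. The next lemma, proved in the Appendix, handles the minimum over affine maps in the loss.

**Lemma 4.4.** Let $J=[-\frac12,\frac12]$ and $\delta\to0$. Let $\Delta,\tilde\Delta$ be functions bounded by $\delta$, with Lipschitz constants at most $\eta_1$. Suppose that
$$\|\Delta-\tilde\Delta\|_{L^2(J)}\ge c_0\delta,\qquad\sup_{t\in J}\Big|\int_0^t(\Delta-\tilde\Delta)\Big|=o(\delta).$$
If $\eta_1$ is small enough in terms of $c_0$, then eventually every $\hat F$ satisfies
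$$\mathcal L(\hat F,F_0+\Delta)+\mathcal L(\hat F,F_0+\tilde\Delta)\ge c\,c_0\delta.$$

First take $\omega=A_0\sqrt{d\log n}$ and $\delta=c_1\omega^{-\alpha}$, with $c_1$ small. Both $F_0$ and $F_1$ satisfy (F) for large $L$. Lemma 4.4 applies with $\Delta=F_1-F_0$ and $\tilde\Delta=0$. By part (i), every estimator has loss at least $c\delta$ with probability at least $\frac12-o(1)$ under one of the two links. Hence $\mathfrak R_n\ge c(d\log n)^{-\alpha}$.

For the other term, put $b=\lceil N^{1/(2\alpha+1)}\rceil$ and $\delta=c_1b^{-\alpha}$. Fix a nonzero smooth function $\Phi$ supported in $(0,1)$, with $|\Phi|\le1$ and $\int\Phi=0$. For $s\in\{\pm1\}^b$, let $\Delta_s$ be the odd function given for $t\ge0$ by
$$\Delta_s(t)=\delta\sum_{l=1}^bs_l\,\Phi(2bt-l+1).$$
For small $c_1$, the links $F_0+\Delta_s$ satisfy (F). By the Varshamov–Gilbert lemma, there are at least $2^{b/8}$ sign vectors at pairwise Hamming distance at least $b/8$. Lemma 4.4 separates the corresponding links by $c\delta$.

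For every $w$, the Kullback–Leibler divergence of each of these laws from the law under $F_0$ is at most $CN\delta^2\le Cc_1^2b$. For small $c_1$, Fano's inequality gives an error probability of at least $1/2$. Hence $\mathfrak R_n\ge c\delta^2\ge cN^{-2\alpha/(2\alpha+1)}$. ∎

## 5 Appendix

### 5.1 Proof of Lemma 4.2

Write $\|\cdot\|_2$ for the $L^2$ norm on $[-1,1]$ or $[-1,1]^2$. We first prove a continuous version, which is a stability estimate for Pexider's functional equation. For bounded measurable $f_1,f_2,f_3$,
$$\min_{l\text{ affine}}\|f_1-l\|_2\le C\,\|f_1(s)+f_2(t)+f_3(s+\varepsilon t)\|_2. \tag{5.1}$$
The argument is a spectral computation of the kind used by Carlen, Carvalho and Loss (2003). Replacing $t$ by $\varepsilon t$, we may assume $\varepsilon=1$.

Let $(X_1,X_2,X_3)$ be uniform on the probability simplex. The operator $f\mapsto\mathbb E[f(X_2)\mid X_1=\cdot\,]$ is self-adjoint, and it sends $x^j$ to $(1-x)^j/(j+1)$. So the orthonormal polynomials of the marginal law form an eigenbasis, with eigenvalues $\lambda_j=(-1)^j/(j+1)$.

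Expand three functions $g_1,g_2,g_3$ in this basis. Then $\mathbb E(\sum_ig_i(X_i))^2$ splits into one quadratic form for each $j$, with eigenvalues $1-\lambda_j$ and $1+2\lambda_j$. These are nonnegative for all $j$, and at least $1/2$ for $j\ge2$. Hence
$$\mathbb E\Big(\sum_ig_i(X_i)\Big)^2\ge\tfrac12\min_{l\text{ affine}}\mathbb E(g_1-l)^2(X_1).$$

Apply this on the two triangles $\{s+t\le0\}$ and $\{s+t\ge0\}$ of the square. Let $D$ be the norm on the right of (5.1). We get affine functions $l_\pm$ with
$$\int_{-1}^1(f_1-l_\pm)^2(1\pm s)\,ds\le CD^2.$$
Comparing them on $[-\frac12,\frac12]$ gives $\|l_+-l_-\|_2\le CD$. Adding the two inequalities proves (5.1).

We now discretize. For $s\in[-1,1]$, let $\bar s$ be the nearest $z_a$. The cells of this map have lengths of order $h$. So the norm of a vector or table is equivalent to the $L^2$ norm of its piecewise constant extension. In the rest of this proof, constants do not depend on $M$. We claim that
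$$\|Q(s+\varepsilon t)-Q(\bar s+\varepsilon\bar t)\|_2\le CM^{-1/2}\|Q(s+\varepsilon t)\|_2. \tag{5.2}$$

Let $q_j$ be the supremum of $|Q|$ on bin $j$. Let $m_j$ be the area of the strip where $s+\varepsilon t$ lies in that bin. Neighbouring strips have comparable areas. The weight $2-|t|$ is concave, so on the middle half of a bin it is at least a quarter of its maximum over the bin. Equivalence of norms on polynomials then gives
$$\sum_jq_j^2m_j\le C\|Q(s+\varepsilon t)\|_2^2.$$
Rounding moves $s+\varepsilon t$ by a fraction $O(1/M)$ of a bin. If the point stays in bin $j$, then $Q$ changes by at most $Cq_j/M$. It leaves the bin on at most a fraction $C/M$ of the strip, and there $Q$ changes by at most $q_{j-1}+q_j+q_{j+1}$. Summing proves (5.2). For large $M$, (i) follows by the triangle inequality.

For (ii), let $f$ be the piecewise constant extension of $E$, and now put $D=\|\mathcal AE-Q(\mathcal Az)\|$. By (i), $\|Q(s+\varepsilon t)\|_2\le C(D+\|E\|)$. By (5.1) and (5.2), the best affine approximation $l$ of $f$ satisfies
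$$\|f-l\|_2\le CD+CM^{-1/2}\|E\|.$$
The slope of $l$ is $O(\|E\|)$. Since $E$ is orthogonal to $\mathbf 1$ and $z$,
$$\|E\|\le\|E-l(z)\|\le CD+C(M^{-1/2}+h)\|E\|.$$
Taking $M$ large and $h$ small proves (ii). ∎

### 5.2 Proof of Lemma 4.4

Every admissible affine map sends $[-1,1]$ onto an interval containing $J$. By the triangle inequality and a change of variables, the sum of the two losses is at least $cD$, where
$$D=\big\|(F_0+\Delta)(t)-(F_0+\tilde\Delta)(t+l(t))\big\|_{L^2(J)}$$
and $l$ is affine with bounded coefficients.

Since $c_0\le2$, we may assume $D\le\delta$. Then $\|F_0(t)-F_0(t+l(t))\|_{L^2(J)}\le3\delta$, so the coefficients of $l$ are $O(\delta)$. The function inside the norm defining $D$ is therefore
$$\Delta-\tilde\Delta-f_0l+O(\delta^2+\eta_1\delta).$$
Integration by parts gives $\int_J(\Delta-\tilde\Delta)f_0l=o(\delta^2)$. Hence
$$D\ge(c_0-C\eta_1-o(1))\,\delta,$$
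which proves the lemma. ∎
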